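\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Byzantine-Robust\\ Variance-Reduced Learning with Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the federated learning method of Peng, Wu, Ling and Chen, which combines SAGA, resampling and the geometric median to withstand Byzantine workers when the data are not identically distributed. Their main theorem gives linear convergence to an explicit neighborhood of the optimum. We give a short proof from first principles, with the same Byzantine tolerance, step size, rate and learning error. The proof needs no Lyapunov function. One induction shows that the error caused by stale gradients never exceeds a fixed fraction of the distance to the optimum plus a constant, so the method behaves like inexact gradient descent. The approximate geometric median is covered by the same argument. Like the original proof, ours applies the Lipschitz assumption to the sample gradients, and we show by an example that this is necessary.
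\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, a central node trains a model from the messages of workers that keep their data to themselves. A Byzantine worker may send anything, so the central node has to replace the average of the messages by a robust statistic such as the geometric median. The accuracy of that statistic depends on how scattered the regular messages are. The scatter has two sources: sampling noise within a worker (inner variation) and differences between workers (outer variation).

Peng, Wu, Ling and Chen \cite{peng} remove the first source with SAGA \cite{saga} and shrink the second with the resampling of He, Karimireddy and Jaggi \cite{he}. The proof of their main theorem \cite[Theorem 1]{peng} imports five results: a variance identity from \cite{he}, and a median bound, two SAGA lemmas and a descent inequality from \cite{wu}. It then computes the exact joint effect of resampling on the two variations, and finally tunes a Lyapunov function under three step size constraints. This paper gives a more direct argument.

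\subsection{Our contributions}

\noindent\textbf{C1)} We prove \cite[Theorem 1]{peng} with its original constants, using none of the five imported results. The Lyapunov function is replaced by one invariant, checked with the triangle inequality. As a by-product, the mean-square distance to the optimum obeys a one-step recursion of its own.

\noindent\textbf{C2)} We treat resampling as multiplication by a doubly stochastic matrix. The two variations are then bounded separately. There are no cross terms to evaluate, no conditioning on which outputs are uncontaminated, and no need for independence between workers.

\noindent\textbf{C3)} The proof applies to the resampling procedure exactly as printed in \cite{peng}, for which the variance identity quoted there does not hold (Section \ref{sec:examples}). It also gives the bound for the approximate geometric median, whose proof is omitted in \cite[Theorem 2]{peng}.

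\subsection{Related works}

The combination of SAGA and the geometric median is due to \cite{wu}, whose Lyapunov argument is the one adapted in \cite{peng}. Later, \cite{marina} and \cite{lsvrg} obtain better complexities in various regimes with other gradient estimators, the latter for workers that share their data. Without Byzantine workers, \cite{zhu} gives a short analysis of SAGA, again through a Lyapunov function. These results do not contain the theorem considered here, and we know of no proof of it other than that of \cite{peng}.

Several of our ingredients have precedents. Stale gradients are treated as errors in gradient descent in \cite{iag}. For workers that send full gradients, \cite{gaucher} reduces Byzantine-robust optimization to inexact gradient descent. Measuring the SAGA error by the distance between current and stored gradients is standard; see, for example, \cite{driggs}. Minsker \cite[Lemma 2.1]{minsker} shows, by moving the geometric median towards a reference point, that it is more robust in Hilbert spaces than in general normed spaces. Our Lemma \ref{lem:median} is a mean-square counterpart of that result.

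\section{Problem Formulation and Preliminaries}

We keep the notation of \cite{peng}. The workers $\{1,\dots,W\}$ are split into a set $\mathcal R$ of $R$ regular workers and $B=W-R$ Byzantine workers. The problem is to find
\begin{align}
x^*=\arg\min_{x\in\R^p} f(x),\qquad f:=\frac1R\sum_{w\in\mathcal R}f_w,\qquad f_w:=\frac1J\sum_{j=1}^J f_{w,j}.
\end{align}
A prime denotes a gradient, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm.

\noindent\textbf{Geometric median.} As in \cite{wu}, we call $g$ an $\epsilon$-approximate geometric median of $z_1,\dots,z_W\in\R^p$ if
\begin{align}\label{eq:gm}
\sum_{t=1}^W\|z_t-g\|\le\sum_{t=1}^W\|z_t-z\|+\epsilon\qquad\text{for all } z\in\R^p.
\end{align}
The case $\epsilon=0$ is the geometric median. Ties may be broken arbitrarily.

\noindent\textbf{Constants.} For an integer resampling size $s\ge1$ with $sW>1$ and $B<\frac W{2s}$, let
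\begin{align}
\alpha:=\frac BW,\qquad C_{s\alpha}:=\frac{2-2s\alpha}{1-2s\alpha}\ge2,\qquad d:=\frac{W-1}{sW-1}.
\end{align}

\section{Algorithm Description}\label{sec:alg}

The method \cite[Algorithms 1 and 2]{peng} starts from a fixed $x^0$ and $\phi^0_{w,j}=x^0$. Iteration $k$ has three stages.

\noindent\textbf{Correction.} Regular worker $w$ draws $i=i_w^k$ uniformly from $\{1,\dots,J\}$ and sends
\begin{align}\label{eq:saga}
v_w^k=f'_{w,i}(x^k)-f'_{w,i}(\phi^k_{w,i})+\frac1J\sum_{j=1}^Jf'_{w,j}(\phi^k_{w,j}).
\end{align}
It then sets $\phi^{k+1}_{w,i}=x^k$ and keeps $\phi^{k+1}_{w,j}=\phi^k_{w,j}$ for $j\ne i$. A Byzantine worker sends an arbitrary $v_w^k$.

\noindent\textbf{Resampling.} The central node makes $W$ rounds of $s$ draws each. Every draw is uniform over the \emph{available} workers, namely those drawn fewer than $s$ times so far in this iteration. Let $sA_{tw}$ be the number of times that worker $w$ is drawn in round $t$. The output of round $t$ is $\tilde v_t^k=\sum_wA_{tw}v_w^k$. Each worker is drawn exactly $s$ times in total. Hence the $W\times W$ matrix $A$ is doubly stochastic, and each of its columns has at most $s$ nonzero entries.

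\noindent\textbf{Aggregation.} The central node takes a geometric median $g^k$ of $\tilde v_1^k,\dots,\tilde v_W^k$ and sets $x^{k+1}=x^k-\gamma g^k$.

The draws of iteration $k$ are independent of the earlier iterations. The Byzantine messages may depend on the whole history, including the current draws.

\section{Theoretical Analysis}

This section states two lemmas and the main theorem. Complete proofs are in the appendices.

\subsection{Assumptions}

\begin{assumption}\label{as:1}
(Strong convexity and Lipschitz continuous gradients) The cost $f$ is $\mu$-strongly convex, and for all $x,y\in\R^p$,
\begin{align}\label{eq:lip}
\frac1{RJ}\sum_{w\in\mathcal R}\sum_{j=1}^J\|f'_{w,j}(x)-f'_{w,j}(y)\|^2\le L^2\|x-y\|^2.
\end{align}
\end{assumption}

\begin{assumption}\label{as:2}
(Bounded outer variation) For all $x\in\R^p$, we have $\frac1R\sum_{w\in\mathcal R}\|f_w'(x)-f'(x)\|^2\le\delta^2$.
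\end{assumption}

By Jensen's inequality, \eqref{eq:lip} makes $f'$ $L$-Lipschitz, so $\mu\le L$. The sample costs need not be convex.

\noindent\textbf{Remark 1.} The Lipschitz inequality displayed in \cite[Assumption 1]{peng} mentions only $f'$. However, the SAGA bound \cite[Lemma 5]{peng} rests on applying it to every $f'_{w,j}$, which is also how \cite{marina} records the hypothesis of \cite{wu}. Condition \eqref{eq:lip} is weaker than that. If only $f'$ is assumed Lipschitz, the theorem is false; see Section \ref{sec:examples}.

\subsection{Concentration properties}

The first lemma is deterministic, so it can be applied to each outcome of the resampling.

\begin{lemma}\label{lem:median}
Let $B<\frac W{2s}$, and let $g$ be an $\epsilon$-approximate geometric median of $z_1,\dots,z_W$. For every $y\in\R^p$ and every set $\mathcal G$ of at least $W-sB$ indices,
\begin{align}\label{eq:median}
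(W-2sB)\|g-y\|^2\le2\sum_{t\in\mathcal G}\|z_t-y\|^2+2\epsilon\|g-y\|.
\end{align}
\end{lemma}

The second lemma concerns the matrix $A$ alone and makes no reference to Byzantine workers.

\begin{lemma}\label{lem:resample}
Every $U\in\R^{W\times p}$ satisfies $\|AU\|_F\le\|U\|_F$. If $U$ is fixed and its rows sum to zero, then
\begin{align}\label{eq:resample}
\E\|AU\|_F^2\le4d\,\|U\|_F^2.
\end{align}
\end{lemma}

We use \eqref{eq:resample} only for the outer variation. For the inner variation, which SAGA controls, it is enough that resampling does not increase it.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose that
\[
B<\frac W{2s},\qquad 0<\gamma\le\frac{\mu}{2\sqrt{10}J^2L^2C_{s\alpha}}.
\]
Then, for all $k\ge0$, the method of Section \ref{sec:alg} satisfies
\begin{align}\label{eq:main}
\E\|x^k-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^k\Delta_1+\Delta_2,
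\end{align}
where
\begin{align}
\Delta_1:=\|x^0-x^*\|^2-\Delta_2,\qquad\Delta_2:=\frac{5dC_{s\alpha}^2\delta^2}{\mu^2}.
\end{align}
\end{theorem}

The idea of the proof is as follows. The stored gradients start out exact. As long as their error is small compared with the distance to $x^*$ plus a constant, the next step is short. A short step can neither add much to that error nor take much from that distance, while refreshing one sample removes a fixed fraction of the error. So the error stays small forever, and what remains is gradient descent with a small perturbation. Table \ref{tab:compare} compares this route with the original one.

\begin{table}[!h]
\centering
\begin{tabular}{lll}
\hline
 & Proof in \cite{peng} & This proof\\
\hline
Imported results & five & none\\
Inner and outer variations & exact expansion with cross terms & triangle inequality\\
Independence between workers & used & not used\\
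Stale gradients & Lyapunov function & one invariant\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\noindent\textbf{Remark 2.} The proof gives more than is stated. It works verbatim with $K=\sqrt{2/(1-2s\alpha)}$ in \eqref{eq:setup}. The learning error is then $20d\delta^2/((1-2s\alpha)\mu^2)$. This is at most $\Delta_2$, and it grows like $C_{s\alpha}$ rather than $C_{s\alpha}^2$.

\section{Two Examples}\label{sec:examples}

The examples below explain two points in our formulation. The proofs do not depend on them.

\noindent\textbf{Smoothness of $f$ alone is not enough.} Take $W=3$, $B=0$, $s=p=1$, $J=2$ and $x^0=1$. Give every worker the two sample costs $\frac12(1\pm H)|x|^2$. Then $f(x)=\frac12|x|^2$ is $1$-strongly convex and $1$-smooth, and $\delta=0$, for every $H$. The first step leads to $1-\gamma$. Each message of the next iteration is $1-\gamma\pm H\gamma$, and their median is one of them. The second step therefore leads to $(1-\gamma)^2\pm H\gamma^2$. This is unbounded in $H$, whereas the right-hand side of \eqref{eq:main} is at most $1$.

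\noindent\textbf{The factor $4d$ cannot be replaced by $d$.} Take $W=s=2$, $B=0$ and the messages $1$ and $-1$. The two draws of the first round are independent and uniform, and the second output is the negative of the first. Both outputs have variance $\frac12$, while the identity quoted in \cite[Lemma 3]{peng} gives $d=\frac13$. The factor $d$ belongs to a slightly different procedure, which shuffles $s$ copies of every message uniformly and cuts the list into $W$ groups. For that procedure, \eqref{eq:resample} holds with $d$ in place of $4d$ by the variance formula for sampling without replacement. Our proof of Theorem \ref{thm:main} thus covers both procedures.

\section{Conclusions}

The convergence theorem of \cite{peng} follows from a deterministic inequality for the geometric median, a second-moment bound for the resampling matrix, and one induction. The induction sees the aggregation rule only through inequality \eqref{eq:oracle} below. It therefore applies to SAGA with any other rule that satisfies such an inequality.

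\appendices

\section{Proofs of Lemmas \ref{lem:median} and \ref{lem:resample}}

\begin{proof}[Proof of Lemma \ref{lem:median}]
We compare $g$ with the midpoint of $g$ and $y$. Put $\rho=\|g-y\|$, $a_t=\|z_t-g\|$ and $c_t=\|z_t-\frac{g+y}2\|$. The triangle inequality gives $c_t^2\ge(a_t-\rho/2)^2$, and $(c_t-\rho/2)^2\ge0$ gives $c_t^2\ge\rho c_t-\rho^2/4$. Inserting the sum of these two bounds into the parallelogram law, we get
\[
\|z_t-y\|^2=2c_t^2-a_t^2+\frac{\rho^2}2\ge\frac{\rho^2}2-\rho(a_t-c_t).
\]
We use this for $t\in\mathcal G$, and $a_t-c_t\ge-\rho/2$ for the at most $sB$ other indices. By \eqref{eq:gm},
\[
\rho\epsilon\ge\sum_{t=1}^W\rho(a_t-c_t)\ge(W-2sB)\frac{\rho^2}2-\sum_{t\in\mathcal G}\|z_t-y\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resample}]
The first claim is Jensen's inequality, since $A$ is doubly stochastic. For the second we may assume $W\ge2$, as otherwise $U=0$. Resampling treats all workers alike, so $\E[A^\top A]=\lambda I+\nu\mathbf 1\mathbf 1^\top$ for some scalars $\lambda$ and $\nu$. Hence $\E\|AU\|_F^2=\lambda\|U\|_F^2$ whenever the rows of $U$ sum to zero. It remains to bound $\lambda$, which we do with the test vector $(1,-1,0,\dots,0)^\top$.

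Score a draw $+1$ if it picks worker $1$, $-1$ if it picks worker $2$, and $0$ otherwise. Write the total score of round $t$ as $X_t+Y_t$, where $X_t$ comes from the draws made while both workers are available. Let $M=\sum_tX_t$. While both are available they are equally likely to be picked. The contributions of the individual draws to $M$ are therefore martingale differences, and at most $2s$ of them are nonzero. By their orthogonality,
\[
\E\sum_tX_t^2=\E M^2\le2s.
\]
Afterwards only one of the two workers can be drawn, so the $Y_t$ have a common sign. They sum to $-M$, because both workers are drawn $s$ times in all. Thus $\sum_tY_t^2\le M^2$, and
\[
\sum_t(X_t+Y_t)^2\le2\sum_t\Big(X_t-\frac MW\Big)^2+2\sum_t\Big(Y_t+\frac MW\Big)^2\le2\sum_tX_t^2+2M^2-\frac{4M^2}W.
\]
The left-hand side has expectation $2s^2\lambda$. The right-hand side has expectation $4(1-\frac1W)\E M^2\le8s(1-\frac1W)$. Hence $\lambda\le\frac{4(W-1)}{sW}\le4d$.
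\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Set
\begin{align}\label{eq:setup}
K:=C_{s\alpha}/\sqrt2,\qquad b:=2K\sqrt d\,\delta.
\end{align}
Then $\Delta_2=5b^2/(2\mu^2)$, and the hypotheses give
\begin{align}\label{eq:step}
K\ge\sqrt2,\qquad\gamma\le\frac\mu{4\sqrt5KJ^2L^2}.
\end{align}
Let $D_{w,j}^k:=f'_{w,j}(x^k)-f'_{w,j}(\phi_{w,j}^k)$ be the error of a stored gradient. Define $r_k,e_k,n_k\ge0$ by
\[
r_k^2=\E\|x^k-x^*\|^2,\qquad e_k^2=\E\|g^k-f'(x^k)\|^2,\qquad n_k^2=\frac1{RJ}\sum_{w\in\mathcal R}\sum_{j=1}^J\E\|D_{w,j}^k\|^2.
\]
These are root-mean-square norms, so the triangle inequality applies to them. Their finiteness follows along with the induction in Step 2.

\medskip
\noindent\textbf{Step 1: the aggregation error.} We show that
\begin{align}\label{eq:oracle}
e_k\le Kn_k+b.
\end{align}
Let $V$ and $U$ be the $W\times p$ matrices with rows $v_w^k-f_w'(x^k)$ and $f_w'(x^k)-f'(x^k)$, respectively, for $w\in\mathcal R$, and with zero rows for the Byzantine workers. By \eqref{eq:saga}, a regular row of $V$ equals $D^k_{w,i_w^k}-\frac1J\sum_jD^k_{w,j}$. A variance is at most the second moment, so $\E\|V\|_F^2\le Rn_k^2$. The matrix $U$ is independent of $A$, its rows sum to zero, and $\|U\|_F^2\le R\delta^2$. Lemma \ref{lem:resample} and the triangle inequality give
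\begin{align}\label{eq:mixed}
\E\|A(V+U)\|_F^2\le R\,(n_k+2\sqrt d\,\delta)^2.
\end{align}
At least $W-sB$ rounds draw no Byzantine worker. For each such round $t$, the vector $\tilde v_t^k-f'(x^k)$ is row $t$ of $A(V+U)$. Apply Lemma \ref{lem:median} to these rounds with $y=f'(x^k)$ and $\epsilon=0$, and enlarge the sum to all rows. This yields
\[
e_k^2\le\frac{2\,\E\|A(V+U)\|_F^2}{W-2sB}\le\frac2{1-2s\alpha}(n_k+2\sqrt d\,\delta)^2.
\]
Since $\frac2{1-2s\alpha}=2(C_{s\alpha}-1)\le C_{s\alpha}^2/2=K^2$, we obtain \eqref{eq:oracle}.

\medskip
\noindent\textbf{Step 2: the invariant.} We prove by induction that
\begin{align}\label{eq:inv}
7Kn_k\le q_k,\qquad\text{where } q_k:=\mu r_k+b.
\end{align}
This holds for $k=0$ because $n_0=0$. Suppose it holds for $k$. By \eqref{eq:oracle} and $\mu\le L$, the step length $m:=(\E\|x^{k+1}-x^k\|^2)^{1/2}$ satisfies
\[
m\le\gamma(Lr_k+e_k)\le\gamma\Big(Lr_k+b+\frac{q_k}7\Big)\le\frac{8\gamma L}{7\mu}\,q_k.
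\]
The update of the stored gradients reads
\[
D^{k+1}_{w,j}=\mathbf 1\{j\ne i_w^k\}\,D^k_{w,j}+\big(f'_{w,j}(x^{k+1})-f'_{w,j}(x^k)\big),
\]
and $i_w^k$ is independent of $D_{w,j}^k$. With \eqref{eq:lip}, this gives
\[
n_{k+1}\le\sqrt{1-1/J}\;n_k+Lm\le(1-1/J^2)\,n_k+Lm.
\]
The last inequality is clear for $J=1$, and follows from $\sqrt{1-1/J}\le1-\frac1{2J}$ for $J\ge2$. Also $r_{k+1}\ge r_k-m$, so $q_{k+1}\ge q_k-Lm$. Combining these bounds with \eqref{eq:step}, we have
\[
q_{k+1}-7Kn_{k+1}\ge\frac{q_k}{J^2}-(7K+1)Lm\ge\frac{q_k}{J^2}\Big(1-\frac{56+8/K}{28\sqrt5}\Big)\ge0,
\]
because $56+8/K<62<28\sqrt5$. This proves \eqref{eq:inv}.

\medskip
\noindent\textbf{Step 3: inexact gradient descent.} Let $h:=\gamma\mu$. By \eqref{eq:step}, $h\le\gamma L^2/\mu\le\frac1{12}$. Strong convexity and smoothness give, for every $x$,
\[
\|x-\gamma f'(x)-x^*\|^2\le(1-2h+\gamma^2L^2)\|x-x^*\|^2\le\big(1-\tfrac{23}{24}h\big)^2\|x-x^*\|^2.
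\]
By \eqref{eq:oracle} and \eqref{eq:inv}, $e_k\le(\mu r_k+8b)/7$. Since $\frac{23}{24}-\frac17\ge\frac45$, it follows that
\[
r_{k+1}\le\big(1-\tfrac{23}{24}h\big)r_k+\gamma e_k\le\big(1-\tfrac45h\big)r_k+\tfrac87\gamma b.
\]
We square this using $(a+c)^2\le\frac{a^2}{1-\theta}+\frac{c^2}\theta$ with $\theta=\frac{16}{15}h$. Here
\[
\big(1-\tfrac h2\big)(1-\theta)-\big(1-\tfrac45h\big)^2=\frac{h(5-16h)}{150}\ge0,\qquad\frac{(8\gamma b/7)^2}{\theta}=\frac{60\,hb^2}{49\,\mu^2}\le\frac h2\cdot\frac{5b^2}{2\mu^2}.
\]
Therefore
\begin{align}\label{eq:onestep}
r_{k+1}^2-\frac{5b^2}{2\mu^2}\le\Big(1-\frac{\gamma\mu}2\Big)\Big(r_k^2-\frac{5b^2}{2\mu^2}\Big),
\end{align}
and iterating gives \eqref{eq:main}.
\end{proof}

Steps 2 and 3 use nothing about $K$ and $b\ge0$ beyond \eqref{eq:step} and \eqref{eq:oracle}. The remaining assertion of \cite[Theorem 2]{peng} therefore needs only a change of these two constants.

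\begin{theorem}
(Approximate version of Theorem \ref{thm:main}) Let Assumptions \ref{as:1} and \ref{as:2} hold, with $B<\frac W{2s}$ and $0<\gamma\le\mu/(4\sqrt5J^2L^2C_{s\alpha})$. If every $g^k$ is an $\epsilon$-approximate geometric median, then
\begin{align}
\E\|x^k-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^k\Delta_1+2\Delta_2+\frac{10\epsilon^2}{\mu^2(W-2sB)^2}.
\end{align}
\end{theorem}

\begin{proof}
Put $N=W-2sB$. Insert $2\epsilon\|g-y\|\le\frac N2\|g-y\|^2+\frac{2\epsilon^2}N$ into \eqref{eq:median}, and use \eqref{eq:mixed} as in Step 1. This gives
\[
e_k^2\le C_{s\alpha}^2(n_k+2\sqrt d\,\delta)^2+\frac{4\epsilon^2}{N^2}.
\]
Hence \eqref{eq:step} and \eqref{eq:oracle} hold with $K=C_{s\alpha}$ and $b=(4dC_{s\alpha}^2\delta^2+4\epsilon^2/N^2)^{1/2}$. Now iterate \eqref{eq:onestep}, and note that $5b^2/(2\mu^2)=2\Delta_2+10\epsilon^2/(\mu^2N^2)$ and $r_0^2-5b^2/(2\mu^2)\le\Delta_1$.
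\end{proof}

\end{document}
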